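# Exact Global Optimality for Quantile Matrix Factorization under Gaussian Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantile Matrix Factorization (QMF) fits a low-rank matrix under the check loss. With dense noise, existing analyses show that an algorithm approaches the true matrix up to the statistical error. They do not show that it solves the QMF problem. We prove convergence to the exact global minimizer, with or without smoothing.

We assume Gaussian sensing, a known rank $r$, and $p\gtrsim D=r(m+n-r)$ observations. The noise has scale $\sigma$ and a log-density with bounded second derivative, which allows Cauchy noise. Let $\sigma_r$ be the smallest nonzero singular value of the true matrix, let $\delta\in[0,c\sigma]$ be the smoothing parameter, and put $\eta=\sigma D/(\sigma_r\sqrt p)$. Suppose that $\eta^2\le c\min\{1+p\delta/\sigma,\,D\}$. Then, with probability tending to one when $D\to\infty$ and either $\eta\to0$ or $p\delta/\sigma\to\infty$, the global minimizer is unique and a Gauss–Newton method with exact subproblem solves converges to it linearly. After a number of iterations bounded by a large power of $p$, the optimality gap at least halves at each step, and for $\delta=0$ convergence is quadratic. No bound depends on $1/\delta$ or on the condition number. For square rank-one matrices with Gaussian noise, median loss, $\delta=0$ and small $\eta$, the expected number of non-minimizing stationary points near the truth is at least of order $\eta$.

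## 1 INTRODUCTION

Matrix factorization estimates a low-rank matrix $M^*$ by a product $U^\top V$ fitted to linear measurements. When the measurements are skewed or heavy-tailed, the check loss of Koenker & Bassett (1978) is a natural replacement for the squared loss. The resulting QMF problem (Karatzoglou & Weimer, 2010) is both non-smooth and non-convex.

Liu *et al.* (2023) smooth the check loss by the method of Nesterov (2005), and call the result NsQMF. Their Theorem 6.1 shows that the two optimal values differ by at most $\delta/4$. Their main result, Theorem 6.2, states that alternating minimization converges linearly under a restricted isometry property (RIP). Its rate involves the smoothness constant of the loss, which grows like $1/\delta$. Noise does not enter the statement, although with noise the true matrix is in general no longer the minimizer.

The noisy problem has a difficulty of its own. Near the truth, the check loss is piecewise linear on the very fine scale at which residuals change sign, while the set of rank-$r$ matrices is curved. This can create stationary points that uniform concentration bounds are too coarse to distinguish from the optimum.

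In this paper we determine a level of smoothing that suffices to remove these points. We work with Gaussian sensing, which is a stronger assumption than RIP, and with the smooth noise densities of Section 3. Our contributions are as follows.

First, with $p\gtrsim D$ observations and $\sigma_r\gtrsim\sigma\sqrt{D/p}$, any small $\delta\gtrsim\sigma\eta^2/p$ leaves a single stationary point near the truth, with a probability that we bound explicitly. This point is the global minimizer. When $\eta$ is small, no smoothing is needed.

Second, under the same conditions we give an algorithm that converges linearly to this minimizer, at a rate that is uniform in $\delta$ and includes $\delta=0$. For $\delta>0$, exact alternating minimization converges linearly to the same point.

Third, we show in a rank-one Gaussian example that non-minimizing stationary points do occur at the order $\eta$, in expectation.

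## 2 RELATED WORK

For noiseless or sparsely corrupted data the $\ell_1$ loss is sharp at the truth. Subgradient and prox-linear methods then converge quickly (Li *et al.*, 2020; Charisopoulos *et al.*, 2021; Tong *et al.*, 2021). Dense noise destroys this sharpness. Ma & Fattahi (2023) and Shen *et al.* (2023) prove convergence up to a statistical error in that case. The latter paper is the closest result for the quantile loss, and it reaches the optimal error $\sigma\sqrt{D/p}$. For phase retrieval, Li, Ruan & Zhang (2026) show that all stationary points near the signal lie in a statistical ball, and that prox-linear iterates reach that ball. These works allow other noise laws than ours, but they do not identify the limit with the global minimizer. To our knowledge, no earlier result does so for QMF with dense noise.

Our initialization is the convex estimator studied by Elsener & van de Geer (2018) and Alquier *et al.* (2019), and its analysis is standard. The main iteration is a prox-linear method, whose convergence under sharpness or an error bound is known (Burke & Ferris, 1995; Drusvyatskiy & Lewis, 2018). What we add is a proof that such a bound holds, with polynomial constants, on the whole initial sublevel set.

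The proof is of Kac–Rice type. This method has been applied to smooth empirical risks by Maillard *et al.* (2020), Asgari *et al.* (2025) and Montanari & Saeed (2026). Wang *et al.* (2026) sum it over active sets to find spurious minima in noiseless robust phase retrieval. The idea of excluding *approximate* critical points to obtain algorithmic conclusions comes from Huang & Sellke (2023). One step tests a smallest singular value along a random direction, as in Sankar *et al.* (2006). The new ingredient is a comparison of the count for the curved, non-smooth problem with that for a convex regression, where it equals one.

## 3 PROBLEM FORMULATION

Let $M^*\in\mathbb R^{m\times n}$ have rank $r<\min(m,n)$. Write $\sigma_r=\sigma_r(M^*)$ and $D=r(m+n-r)$. We observe
$$b_i=\langle A_i,M^*\rangle+\epsilon_i,\qquad i=1,\dots,p,$$
and write $\mathcal AX=(\langle A_i,X\rangle)_{i\le p}$.

ASSUMPTION 1. *The entries of the $A_i$ are independent standard Gaussians. Independently of them, the variables $\epsilon_i/\sigma$ are i.i.d. with density $q=e^{\ell}$, where $\ell\in C^2(\mathbb R)$, $|\ell''|\le L_0$ and $q(0)\ge1/L_0$.*

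Gaussian, logistic, Student and Cauchy densities satisfy this. So do their skewed versions $2q(x)/(1+e^{-\alpha x})$. No moment is required. We fix the quantile level $\tau\in(0,1)$. Throughout, $c$ and $C$ denote positive constants that depend only on $\tau$ and $L_0$.

## 4 SMOOTHING AND STATIONARY POINTS

Put $\bar\tau=\tau-1/2$. For $\delta\ge0$ let
$$\rho_\delta(z)=\max_{|w-\bar\tau|\le1/2}\{wz-\delta(w-\bar\tau)^2\}.\tag{4.1}$$
This is the check loss when $\delta=0$, and the NsQMF loss when $\delta>0$. The problem is
$$\min_{\operatorname{rank}X\le r}\ f(X),\qquad f(X)=\frac1p\sum_{i=1}^p\rho_\delta(b_i-\langle A_i,X\rangle).\tag{4.2}$$

At a rank-$r$ matrix $X=U^\top V$, the tangent space is $T(X)=\{\dot U^\top V+U^\top\dot V\}$. We call $X$ *stationary* if $Z=0$ minimizes the convex function $f(X+Z)$ over $T(X)$. The curvature of the rank constraint is measured against the noise by
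$$\eta=\frac{\sigma D}{\sigma_r\sqrt p}.$$

## 5 ALGORITHM

The main algorithm updates both factors together. Let $\mathcal P_r$ denote best rank-$r$ approximation. All convex subproblems are solved exactly.

ALGORITHM 5.1. Joint update (main algorithm)

1. Input $X_0$ from Algorithm 5.3. For $t=0,1,\dots$, repeat steps 2 and 3.
2. For $\beta\in\{0,\ 8/\sigma_r(X_t)\}$, let $Z_\beta$ minimize $f(X_t+Z)+\frac\beta2\|Z\|_F^2$ over $Z\in T(X_t)$.
3. Let $X_{t+1}$ be whichever of the two matrices $\mathcal P_r(X_t+Z_\beta)$ has the smaller value of $f$.

The next procedure is that of Liu *et al.* (2023), with exact inner solves and without the balancing penalty.

ALGORITHM 5.2. Alternating minimization

1. Input $X_0$ from Algorithm 5.3.
2. Given $X_t=U^\top V$, obtain $X_{t+1}$ by minimizing $f$ over $U$ if $t$ is even, and over $V$ if $t$ is odd.

ALGORITHM 5.3. Initialization

1. Let $\tilde X$ minimize $f(X)+10\sqrt{(m+n)/p}\,\|X\|_*$ over all matrices.
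2. Output $X_0=\mathcal P_r(\tilde X)$.

None of these uses $\sigma$, $\sigma_r$ or the noise law.

## 6 OPTIMALITY AND CONVERGENCE

THEOREM 6.1. *Let Assumption 1 hold, and fix $\delta$. Suppose that*
$$p\ge CD,\qquad 0\le\delta\le c\sigma,\qquad \eta^2\le c\min\{1+p\delta/\sigma,\ D\}.\tag{6.1}$$
*There is a nonrandom neighborhood $\mathcal B$ of $M^*$ among the rank-$r$ matrices, of Frobenius radius at most $C\sigma\sqrt{D/p}$, such that the following hold with probability at least*
$$1-C\min\{\eta+p^{-1},\ e^{-cp\delta/\sigma}\}-Ce^{-cD}.$$

*(a) Problem (4.2) has a unique global minimizer $\hat X$, and it is the only stationary point in $\mathcal B$.*

*(b) Every $X$ of rank at most $r$ with $f(X)\le f(X_0)$ lies in $\mathcal B$ and satisfies $\|X-\hat X\|_F^2\le p^{33}\sigma\,(f(X)-f(\hat X))$.*

Our main result is the following.

THEOREM 6.2. *Under the assumptions and on the event of Theorem 6.1, the gaps $g_t=f(X_t)-f(\hat X)$ satisfy $g_0\le\sigma$. For Algorithm 5.1,*
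$$g_{t+1}\le(1-p^{-32})\,g_t\quad(t\ge0),\qquad\qquad g_{t+1}\le g_t/2\quad(t\ge p^{33}).$$
*If $\delta=0$, then also $g_{t+1}\le p^{30}g_t^2/\sigma$ for $t\ge p^{33}$. For Algorithm 5.2 with $\delta>0$, we have $g_{t+1}\le(1-p^{-32}\delta/\sigma)\,g_t$ for $t\ge1$.*

So Algorithm 5.1 reaches the gap $\varepsilon\sigma$ within $p^{33}+\log_2(1/\varepsilon)$ iterations for every admissible $\delta$. The exponents are crude. They establish a polynomial bound and do not predict practical running time.

Condition (6.1) has two extremes. If $\sigma_r\ge C\sigma\sqrt{D/p}$, so that the signal only just exceeds the statistical error, then $\delta=\sigma D/p$ is admissible. If $\sigma_r\gg\sigma D/\sqrt p$, the original QMF problem is solved. For example, take $m\asymp n$, $r=o(n)$, $\sigma=1$ and standard Gaussian factors, as in the simulations of Liu *et al.* (2023). Then $\eta\asymp r/\sqrt p\to0$ already at $p\asymp D$.

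The term $\eta$ in the failure probability comes from a first-moment estimate. The next theorem gives a lower bound of the same order.

THEOREM 6.3. *Let $r=1$, $m=n\ge C$, $\tau=1/2$ and $\delta=0$, and let the noise be $N(0,\sigma^2)$. If $p\ge CD$ and $\eta\le c$, then the expected number of stationary points in $\mathcal B$ that are not local minimizers is at least $c'\eta$, for an absolute constant $c'>0$.*

## 7 CONCLUDING REMARKS

Under Gaussian sensing and condition (6.1), noisy QMF and NsQMF can be solved to global optimality in polynomially many convex steps. Three questions remain. Theorem 6.3 bounds an expectation, not a probability, and we have not shown that $\delta\gtrsim\sigma\eta^2/p$ is necessary. The bound on the initial phase is probably far from tight. Finally, our argument does not apply under RIP alone.

## APPENDIX: PROOFS

By scaling, take $\sigma=1$. Put $F=pf$ and $R=\sqrt{D/p}$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms. The constants in (6.1) are chosen last, so $R$, $\delta$, $1/p$ and $R/\sigma_r=\eta/\sqrt D$ are as small as needed. In particular, $1/\sigma_r\le\sqrt p$. We freely use Gaussian concentration, Sudakov–Fernique comparison, symmetrization and contraction (Ledoux & Talagrand, 1991).

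### A.1 Geometry and localization

In singular bases write $X=\operatorname{diag}(\Sigma,0)$, so that $T(X)=\{Z:Z_{22}=0\}$. For $Z\in T(X)$ with $|Z|\le\sigma_r(X)/2$, let $N_X(Z)$ have the single nonzero block $Z_{21}(\Sigma+Z_{11})^{-1}Z_{12}$ in position $(2,2)$. Then $X+Z+N_X(Z)$ has rank $r$. Comparing with this matrix, or with $X$ when $Z$ is larger, gives
$$|X+Z-\mathcal P_r(X+Z)|\le2|Z|^2/\sigma_r(X)\qquad(Z\in T(X)).\tag{A.1}$$

Put $N=N_{M^*}$ and $X(h)=M^*+h+N(h)$ for $h\in T(M^*)\cong\mathbb R^D$. This chart covers all matrices of rank at most $r$ within $\sigma_r/2$ of $M^*$. It satisfies
$$\|\mathrm d^kN(h)\|\le C|h|^{2-k}/\sigma_r\quad(k=0,1,2),\qquad\|\mathrm d^3N(h)\|\le C/\sigma_r^2.\tag{A.2}$$

For constants $\Lambda_0<\Lambda_1<\Lambda_2$, define
$$\mathcal B_k=\{X(h):|h|\le\Lambda_kR\},\qquad\mathcal S_k=\{X:\operatorname{rank}X\le r,\ F(X)\le\max\nolimits_{\mathcal B_k}F\}.$$
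The neighborhood in Theorem 6.1 is $\mathcal B=\mathcal B_1$. Let $\chi(z)=\min\{1,(z-2)_+\}$. Scalar functions act on vectors entrywise.

LEMMA A.1. *For suitable $\Lambda_k$, there is an event $\Omega$ of probability at least $1-Ce^{-cD}$ on which the following hold.*

*(i) $|\mathcal AE|\le2\sqrt p\,|E|$ whenever $\operatorname{rank}E\le2r$. Hence $\|\mathcal A\|\le2p$.*

*(ii) We have*
$$|\ell'(\epsilon)|\le C\sqrt p,\quad\sum_i\operatorname{sign}(\epsilon_i)\ell'(\epsilon_i)\le-cp,\quad\sum_i\chi(\epsilon_i)\ge cp,\quad\Big\|\sum_i\chi(\epsilon_i)A_i\Big\|\le C\sqrt{p(m+n)},$$
*and $\#\{i:|\epsilon_i|\le u\}\le Cp(u+R)$ for all $u>0$.*

*(iii) $X_0\in\mathcal B_0$, $\mathcal S_0\subset\mathcal B_1$ and $\mathcal S_1\subset\mathcal B_2$. Also $|F-F(M^*)|\le CD$ on $\mathcal B_2$.*

*Proof.* The supremum of $|\mathcal AE|$ over unit matrices of rank at most $2r$ has mean at most $\sqrt p+\sqrt{2r}(\sqrt m+\sqrt n)$. Concentration gives (i).

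Taylor's formula gives $q(x+u)\ge q(x)e^{u\ell'(x)-L_0u^2/2}$. Integrating in $u$ shows that $q\le C$ and $|\ell'(0)|\le C$, so $q\ge c$ on $[-4,4]$. Integrating in $x$ shows that $\ell'(\epsilon_i)$ is sub-Gaussian. Also $\mathbb E\operatorname{sign}(\epsilon_i)\ell'(\epsilon_i)=-2q(0)$. Part (ii) now follows from the Bernstein and Dvoretzky–Kiefer–Wolfowitz inequalities and the norm bound for a Gaussian matrix.

For (iii), fix $s\in[R,1]$ and let $\mathcal C_s=\{\Delta:|\Delta|\le s,\ \|\Delta\|_*\le8\sqrt r\,s\}$. Given $\epsilon$, the mean of $F(M^*+\Delta)-F(M^*)$ is $\Psi(|\Delta|)$, where
$$\Psi(s)=\sum_i\mathbb E_g[\rho_\delta(\epsilon_i+sg)-\rho_\delta(\epsilon_i)],\qquad g\sim N(0,1).$$
Each summand is nondecreasing in $s$ and lies in $[0,s]$. Its mean is of order $s^2$, by the bounds on $q$. So $cps^2\le\Psi(s)\le Cps^2$, except with probability $2e^{-cps}\le2e^{-cD}$.

By symmetrization and contraction, the largest deviation from $\Psi(|\Delta|)$ on $\mathcal C_s$ has conditional mean at most $32s\sqrt{pr}(\sqrt m+\sqrt n)$. It is $s\sqrt p$-Lipschitz in the $A_i$. It is therefore at most $48s\sqrt{pr(m+n)}$, except with probability $e^{-D}$. We use these bounds for finitely many $s$.

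We have $\|M^*+\Delta\|_*-\|M^*\|_*\ge\|\Delta\|_*-2\sqrt{2r}|\Delta|$. Take $s=\Lambda_0R/2$ with $\Lambda_0$ large. Then the penalized objective exceeds its value at $M^*$ on the boundary of $M^*+\mathcal C_s$. Where $\|\Delta\|_*=8\sqrt r s$, this holds because $10(8-2\sqrt2)>48$. Where $|\Delta|=s$, it holds because $cps^2>Cs\sqrt{pD}$. Convexity gives $|\tilde X-M^*|\le s$, so $X_0\in\mathcal B_0$.

Finally, let $\operatorname{rank}\Delta\le2r$ and let $\Lambda$ be large. The increment $F(M^*+\Delta)-F(M^*)$ has absolute value at most $C\Lambda^2D$ if $|\Delta|\le\Lambda R$. It is at least $c\Lambda^2D$ if $|\Delta|=\Lambda R$, and hence by convexity if $|\Delta|\ge\Lambda R$. Choose $\Lambda_1$ and $\Lambda_2$ in turn. ∎

By (i) and (A.1), for $X\in\mathcal B_2$ and $Z\in T(X)$,
$$F(\mathcal P_r(X+Z))\le F(X+Z)+\frac{4p|Z|^2}{\sigma_r(X)}\le F(X+Z)+\frac{p^2}2|Z|^2.\tag{A.3}$$

### A.2 Approximate stationary points are regular

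A *pattern* consists of a set $S\subset\{1,\dots,p\}$, of size $K$, and signs $\varsigma_i$ for $i\notin S$. Extend $w_S\in\mathbb R^S$ to $w\in\mathbb R^p$ by $w_i=\bar\tau+\varsigma_i/2$ for $i\notin S$. Put $\bar\delta=\delta+1/p$ and
$$z=b-\mathcal AX(h),\quad\tilde a=\mathcal A\,\mathrm dX(h),\quad W=-\sum_iw_i\langle A_i,\mathrm d^2N(h)\rangle,\quad\tilde H=\frac{\tilde a_S^\top\tilde a_S}{2\bar\delta}.$$
Here $\tilde a$ is $p\times D$, and $\tilde a_S$ consists of its rows in $S$. As a function of $y=(h,w_S)$, the Lagrangian $\langle w,z\rangle-\delta|w_S-\bar\tau|^2$ has gradient and Hessian
$$\mathcal F=\big(-\tilde a^\top w,\ \ z_S-2\delta(w_S-\bar\tau)\big),\qquad\mathcal J=\begin{pmatrix}W&-\tilde a_S^\top\\-\tilde a_S&-2\delta I\end{pmatrix}.$$

A pattern together with a point $y$ is a *candidate* if
$$|h|\le\Lambda_2R,\quad|w_i-\bar\tau|\le\tfrac12\ \ (i\in S),\quad\varsigma_iz_i\ge\delta-p^{-8}\ \ (i\notin S),\quad|\mathcal F|\le p^{-8}.$$
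It is *regular* if $\tilde H/20\pm W\succeq p^{-1}I$ for both signs.

PROPOSITION A.2. *The probability that $\Omega$ holds and some candidate is not regular is at most $C\min\{\eta+p^{-1},\ e^{-c\min(p\delta,D)}\}$.*

*Proof.* **Step 1: a regularized count.** Let $\varphi$ be the standard Gaussian density, and let $\varphi_*$ be the centered Gaussian density with covariance $p^{-14}I$, in any dimension. For each pattern, let $\mathcal Y$ be the set of $y$ with
$$|h|\le2\Lambda_2R,\quad|w_i-\bar\tau|\le\tfrac12+\tfrac1p,\quad\varsigma_iz_i\ge\delta-\tfrac1p,\quad|\mathcal F|\le\tfrac1p.$$
Call $y$ *bad* if $\tilde H/20\pm W\succeq2p^{-1}I$ fails for one of the signs. With $\mathrm i=\sqrt{-1}$, define
$$\mathcal N=\sum_{\text{patterns}}\int_{\mathcal Y}\varphi_*(\mathcal F)\,|\det(\mathcal J+\mathrm ip^{-1}I)|\,\mathbf 1_{\rm bad}\,dy.$$

Suppose that $\Omega$ holds and that $y_0$ is a candidate that is not regular. By (A.2), $\mathcal J$, $W$ and $\tilde H$ are $Cp^3$-Lipschitz in $y$. Consider the points
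$$y=y_0+p^{-7}\big(\mathcal J(y_0)^2+p^{-2}I\big)^{-1/2}u,\qquad|u|^2\le2(D+K).$$
They satisfy $|y-y_0|\le2p^{-11/2}$ and $|\mathcal F(y)|\le p^{-7}(|u|+C/p)$. So they lie in $\mathcal Y$ and are bad. The absolute determinant at $y$ is at least $(1-Cp^{-3/2})^{2p}\ge1/2$ times that at $y_0$. Changing variables to $u$ gives $\mathcal N\ge c$. It therefore suffices to bound $\mathbb E[\mathcal N\mathbf 1_\Omega]$.

**Step 2: removing the curvature.** Fix a pattern and $y$. Write $\mathrm dX(h)=\Theta P$, where $\Theta$ is an isometry onto $T(X(h))$ and $P$ is symmetric with
$$I\preceq P\preceq(1+C\eta^2/D)I.$$
Put $a=\mathcal A\Theta$, so that $\tilde a=aP$. Let $B$ be the restriction of $\mathcal A$ to $T(X(h))^\perp$. Decompose $\Delta=X(h)-M^*$ as $\Theta x+\Delta_\perp$. The normal part has rank at most $r$, and $|\Delta_\perp|\le C\eta/\sqrt p$.

Let $Q=q^{\otimes p}$ and $\epsilon^\flat=z+ax$. The joint density of $(a,B,z)$ is $\varphi(a)\varphi(B)Q(\epsilon^\flat+B\Delta_\perp)$. On $\Omega$ we have $|B\Delta_\perp|\le C\eta$, and so
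$$Q(\epsilon^\flat+B\Delta_\perp)\le e^{C\eta^2}Q(\epsilon^\flat)\exp\langle\ell'(\epsilon^\flat),B\Delta_\perp\rangle.\tag{A.4}$$

For $y\in\mathcal Y$, the event $\Omega$ also implies
$$\begin{gathered}|x|\le CR,\qquad\|a\|\le2\sqrt p,\qquad|\ell'(\epsilon^\flat)|\le C\sqrt p,\\ \sum_i\chi(z_i)\ge cp,\qquad|a^\top\chi(z)|\le C\sqrt{pD},\\ \sum_{i\notin S}\varsigma_i\ell'(\epsilon^\flat_i)+\sum_{i\in S}|\ell'(\epsilon^\flat_i)|\le-cp.\end{gathered}\tag{A.5}$$
The first two lines follow from Lemma A.1 and $|z-\epsilon|=|\mathcal A\Delta|\le C\sqrt D$. For the third, any index with $i\in S$ or $\varsigma_i\ne\operatorname{sign}\epsilon_i$ has $|\epsilon_i|\le2\bar\delta+|(\mathcal A\Delta)_i|$. There are at most $Cp(\bar\delta+\sqrt R)$ such indices, so Lemma A.1(ii) and Cauchy–Schwarz apply.

Put $\xi=z_S-2\delta(w_S-\bar\tau)$. Let $\nu$ be the measure
$$(2\bar\delta)^K\varphi_*(a^\top w)\,\varphi_*(\xi)\,\varphi(a)\,Q(z+ax)\ dx\,da\,dz\,dw_S,$$
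summed over patterns. It is restricted by (A.5), by $|\xi|\le1/p$, and by the constraints on $w_i$ and $\varsigma_iz_i$ in $\mathcal Y$. Put $H=a_S^\top a_S/(2\bar\delta)$, and let $e_k(H)$ be the $k$th elementary symmetric function of its eigenvalues.

We now integrate over $B$ against $\varphi(B)$. Set $\omega=\sqrt p/\sigma_r+1/p$. Since $|a^\top w|\le1/p$, the form $W$ is the sum of a fixed form of norm at most $C\omega$ and a centered Gaussian form $W_B$. The standard deviation of $W_B(v,v')$ is at most $C\omega|v||v'|$. Sudakov–Fernique comparison gives, for fixed $\Sigma\succeq0$,
$$\mathbb E_B\|\Sigma^{1/2}W\Sigma^{1/2}\|\le C\omega\sqrt{\|\Sigma\|\operatorname{tr}\Sigma},\tag{A.6}$$
and this norm is $C\omega\|\Sigma\|$-Lipschitz in $B$.

Taking $\Sigma$ to be a projection, each principal $k\times k$ minor of $W+\mathrm ip^{-1}I$ has $L^4$ norm at most $(C\omega\sqrt k)^k$. Next take $\Sigma=\tilde H^{-1}$. The ordered eigenvalues of $\tilde H$ are between $1$ and $1+C\eta^2/D$ times those of $H$. Hence $\mathbb P_B(\mathrm{bad})^{1/2}\le\vartheta(H)$, where $\vartheta\le1$ depends only on the spectrum of $H$ and
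$$\vartheta\le C\omega\operatorname{tr}H^{-1},\qquad\vartheta\le e^{-c/(\omega\|H^{-1}\|)^2}\ \text{ if }\ \omega^2\|H^{-1}\|\operatorname{tr}H^{-1}\le c.\tag{A.7}$$

Take the Schur complement in $\mathcal J+\mathrm ip^{-1}I$ and expand in an eigenbasis of $\tilde H$. Nonzero terms contain at most $K$ eigenvalues, and $|2\delta-\mathrm i/p|\le2\bar\delta$. Therefore
$$|\det(\mathcal J+\mathrm ip^{-1}I)|\le(2\bar\delta)^K\sum_{J\subset\{1,\dots,D\}}|\det(W+\mathrm ip^{-1}I)_{JJ}|\prod_{l\notin J}\lambda_l(\tilde H).$$
The last factor in (A.4) has $L^4$ norm at most $e^{C\eta^2}$, and $\varphi_*(\tilde a^\top w)\le\varphi_*(a^\top w)$. Apply Hölder's inequality with exponents $4,4,2$. After we integrate over $(a,z,w_S)$ and sum over patterns, the resulting bound depends on $h$ only through $|x|$, by rotation invariance.

It remains to replace $dh$ by $dx$. With $\Gamma=\mathrm dN(h)$ and $u=N(h)-\Gamma h$,
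$$|x|^2=|h|^2+|N(h)|^2-\langle u,(I+\Gamma\Gamma^\top)^{-1}u\rangle.$$
Along a ray with $|h|=s$, (A.2) shows that $\varrho=|x|$ satisfies $\varrho\ge(1-C\eta^2/D)s$ and $\varrho\varrho'\ge(1-C\eta^2/D)s$. So $s^{D-1}ds\le e^{C\eta^2}\varrho^{D-1}d\varrho$. We conclude that
$$\mathbb E[\mathcal N\mathbf 1_\Omega]\le Ce^{C\eta^2}\int\vartheta(H)\sum_{k=0}^D(C\omega\sqrt k)^ke_{D-k}(H)\,d\nu,\tag{A.8}$$
where the coefficient for $k=0$ is $1$.

**Step 3: comparison with a convex problem.** Put $j=p\bar\delta=1+p\delta$ and $j_0=\min(j,D)$. For $1\le t\le2D$, put $\lambda_t=tp/D$ and $\Pi_t=\det(H+\lambda_tI)$. We claim that, for some $c_2>0$,
$$\int\Pi_t\,d\nu\le e^{Ct},\qquad\int_{\{\lambda_{\min}(H)\le c_2j_0p/D\}}\Pi_t\,d\nu\le e^{Ct-cj}.\tag{A.9}$$

For $\delta_1,\lambda>0$ and fixed $(a,\epsilon)$, the map $x\mapsto\lambda x-a^\top\rho_{\delta_1}'(\epsilon-ax)$ is the gradient of a strongly convex $C^{1,1}$ function. It is therefore a bi-Lipschitz bijection. Integrate $\varphi_*$ through this map, and average over $(a,\epsilon)$ with density $\varphi Q$. This gives
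$$\sum_{\text{patterns}}\int(2\delta_1)^K\det\Big(\frac{a_S^\top a_S}{2\delta_1}+\lambda I\Big)\varphi_*(a^\top w-\lambda x)\,\varphi(a)\,Q(z+ax)\,dx\,da\,dz_{S^c}\,dw_S=1.\tag{A.10}$$
Here $|w_i-\bar\tau|\le1/2$ and $z_i=2\delta_1(w_i-\bar\tau)$ on $S$, while $\varsigma_iz_i\ge\delta_1$ off $S$.

In $\nu$, use $\xi$ as a variable in place of $z_S$, and integrate it last. Fix $\xi$, $x$ and the pattern, and write $\chi=\chi(z)$. This vector is supported on indices outside $S$ with $w_i=\tau$. We map into the domain of (A.10) by
$$w_S'-\bar\tau=\frac{w_S-\bar\tau}{1+2/p},\qquad z_i'=z_i+\varsigma_i(\delta_1-\delta+1/p)\quad(i\notin S),$$
$$a_S'=\hat a_S,\qquad a_{S^c}'=a_{S^c}+\chi_{S^c}\theta^\top,\qquad\theta=\frac{\lambda x+a_S^\top w_S-\hat a_S^\top w_S'}{\tau\sum_i\chi_i},$$
where $a_S\mapsto\hat a_S$ is an injective map chosen below. Then $a'^\top w'-\lambda x=a^\top w$. The whole map is triangular and injective. Its Jacobian is at least $e^{-2}$ times that of $a_S\mapsto\hat a_S$.

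With $\beta=z'-z+(a'-a)x$, the logarithm of $\varphi(a)Q(z+ax)$ changes by at least
$$-\tfrac12(|\hat a_S|^2-|a_S|^2)-\langle a^\top\chi,\theta\rangle-\tfrac p2|\theta|^2+\langle\ell'(\epsilon^\flat),\beta\rangle-\tfrac{L_0}2|\beta|^2.\tag{A.11}$$
We make three choices.

*(a) Take $\delta_1=\bar\delta$, $\lambda=\lambda_t$ and $\hat a_S=a_S$.* By (A.5), $|\theta|\le Ct/\sqrt{pD}$ and $|\beta|\le Ct/\sqrt p$. So (A.11) is at least $-Ct$. This proves the first bound in (A.9).

*(b) Take $\delta_1=\bar\delta/2$, $\lambda=2\lambda_t$ and $\hat a_S=a_S$.* Up to $O(1/p)$, the difference $z_i'-z_i$ equals $-\varsigma_i\bar\delta/2$ off $S$, and has size at most $\bar\delta/2$ on $S$. By the last line of (A.5), (A.11) is at least $cp\bar\delta-Cp\bar\delta^2-Ct\ge cj-Ct$. The determinant weight in (A.10) is $2^{D-K}(2\bar\delta)^K\Pi_t$. Hence, for some $c_1>0$,
$$\int_{\{K\le D+c_1j\}}\Pi_t\,d\nu\le e^{Ct-c_1j}.$$

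*(c) Suppose $K>D+c_1j$, and take $\delta_1,\lambda$ as in (a).* Fix a unit vector $v\in\mathbb R^D$. Let $u$ be the component of $a_Sv$ orthogonal to $a_S(v^\perp)$, and put $\hat a_S=a_S+uv^\top$. Almost everywhere, this map has Jacobian $2^{K-D+1}$, and
$$\hat a_S^\top\hat a_S=a_S^\top a_S+3|u|^2vv^\top,\qquad|u|^{-2}=v^\top(a_S^\top a_S)^{-1}v.$$
In particular the determinant weight does not decrease. For a large constant $C_1$ and a small constant $\kappa$, restrict to the set
$$\mathcal V_v=\big\{|u|\le\kappa\sqrt j,\ \ |\langle v,x\rangle|\le C_1\sqrt{j/p},\ \ |\langle v,a^\top\chi\rangle|\le C_1\sqrt{pj}\big\}.$$
Compared with (a), $\theta$ gains a multiple of $v$ of length at most $C\kappa\sqrt{j/p}$. Also $\beta$ gains a vector of length at most $CC_1\kappa j/\sqrt p$. So (A.11) is at least $-Ct-CC_1\kappa j$. If $\kappa$ is small given $C_1$, the integral of $\Pi_t$ over $\mathcal V_v\cap\{K>D+c_1j\}$ is at most $e^{Ct-c_1j/2}$.

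Now let $v$ be uniform on the sphere. Suppose that $a_S^\top a_S$ has an eigenvalue at most $\kappa^2\kappa_1jj_0/D$, with unit eigenvector $v_0$, where $\kappa_1\le1/4$. Then $|u|\le\kappa\sqrt j$ whenever $\langle v,v_0\rangle^2\ge\kappa_1j_0/D$. This spherical cap event has probability at least $ce^{-C\kappa_1j}$. By (A.5), the other two conditions of $\mathcal V_v$ fail with probability at most $4e^{-cC_1^2j}$. Choose $\kappa_1$ so that $C\kappa_1\le c_1/4$, then $C_1$ large, then $\kappa$ small. Averaging over $v$ and adding (b) proves the second bound in (A.9), with $c_2=\kappa^2\kappa_1/2$.

**Step 4: summation.** Put $\bar\eta=\omega D/p\le\eta+1/p$. Since $e_{D-k}\le\lambda_k^{-k}\Pi_k$, the term $k\ge1$ in (A.8) integrates to at most $(C\bar\eta/\sqrt k)^k$. The term $k=0$ is at most $C\omega e_{D-1}$, by (A.7). For $\eta\le1$ these bounds sum to at most $C\bar\eta$. For $\eta>1$ the first bound of the proposition is trivial.

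For the second bound take $t=c_3j_0$. Here $c_3\le c_2$ is so small that the second integral in (A.9) is at most $e^{-t}$. We may assume $t\ge1$, since otherwise the claim is trivial. By (6.1), $\bar\eta^2\le\varepsilon t$ for a constant $\varepsilon$ as small as we wish.

The terms $k>t$ in (A.8) then integrate to at most $Ce^{-t}$ in total. Since $e_{D-k}\le\lambda_t^{-k}\Pi_t$, the terms $k\le t$ sum to at most $2\vartheta\Pi_t$. We split the integral of $\vartheta\Pi_t$ into three parts.

- Where $\lambda_{\min}(H)\le\lambda_t$, it is at most $e^{-t}$ by (A.9).
- Elsewhere, $\Pi_{2t}\ge\Pi_t\exp(\lambda_t\operatorname{tr}H^{-1}/4)$. So the part with $\operatorname{tr}H^{-1}>C_3D/p$ is at most $e^{-t}$, for a large constant $C_3$.
- On the rest, $\omega\|H^{-1}\|\le\bar\eta/t$ and $\omega^2\|H^{-1}\|\operatorname{tr}H^{-1}\le C_3\varepsilon$. By (A.7) this part is at most $e^{Ct-ct/\varepsilon}\le e^{-t}$.

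Thus $\mathbb E[\mathcal N\mathbf 1_\Omega]\le Ce^{C\eta^2-t}\le Ce^{-t/2}$. ∎

### A.3 Proof of Theorem 6.1

Assume that $\Omega$ holds and that all candidates are regular. For $X=X(h)\in\mathcal B_2$, let $Z=Z(X)$ minimize $F(X+Z)+\frac{p^2}2|Z|^2$ over $T(X)$. Put
$$Y=X+Z,\qquad\Phi(X)=\mathcal P_r(Y),\qquad\mu(X)=F(X)-F(Y)-\tfrac{p^2}2|Z|^2.$$
Strong convexity gives $\mu(X)\ge\frac{p^2}2|Z|^2$, and (A.3) gives $F(\Phi(X))\le F(X)-\mu(X)$. The point $X$ is stationary exactly when $Z=0$. Local minimizers are stationary, by convexity and (A.3).

There is a $w\in\partial\rho_\delta(b-\mathcal AY)$ such that the projection of $\mathcal A^*w$ onto $T(X)$ is $p^2Z$. In particular $|Z|\le2/p$. So $\mathcal P_r$ is continuous at $Y$, and $\Phi$ and $\mu$ are continuous.

**Local growth.** Suppose that $|Z|\le p^{-16}$. Let $S=\{i:|w_i-\bar\tau|\le1/2-p^{-10}\}$, and round the other $w_i$ to the nearest endpoint. This produces a candidate and changes $W$ by at most $Cp^{-8}$. So, for the unrounded $w$,
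$$\tilde H/20\pm W\succeq(2p)^{-1}I.\tag{A.12}$$

Let $\zeta$ be supported on $S$, with $|\zeta|\le p^{-10}$. Use $w+\zeta$ in (4.1). Since $(b-\mathcal AY)_S=2\delta(w_S-\bar\tau)$, every matrix $X'$ satisfies
$$F(X')\ge F(Y)-\langle w+\zeta,\mathcal A(X'-Y)\rangle-\delta|\zeta|^2.$$
Take $X'=X(h+v)$ with $|v|\le p^{-12}$, and $\zeta_S=-\kappa\tilde a_Sv$, where $\kappa\delta\le1/2$ and $4\kappa\sqrt p\,|v|\le p^{-10}$. Taylor expansion with (A.2) gives
$$F(X(h+v))\ge F(Y)+\tfrac\kappa2|\tilde a_Sv|^2+\tfrac12v^\top Wv-C(p^3+\kappa p^2)|v|^3-C(p^2+\kappa p)|Z||v|.\tag{A.13}$$
Write $|v|_H^2=v^\top\tilde Hv$, so that $10|v|^2/p\le|v|_H^2\le8p^2|v|^2$. Taking $\kappa=1/(2\bar\delta)$ and using (A.12),
$$F(X(h+v))\ge F(Y)+0.4\,|v|_H^2-Cp^5|Z|^2\qquad(|v|\le p^{-12}).\tag{A.14}$$

**Uniqueness.** The compact set $\mathcal S_1$ is invariant under $\Phi$, and every accumulation point of an orbit is stationary. By (A.14), each stationary point $X^\circ\in\mathcal S_1$ is the strict minimizer of $F$ in its chart ball of radius $p^{-12}$. Two stationary points therefore cannot be this close.

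For small $\varepsilon$, consider the part of that ball where $F<F(X^\circ)+\varepsilon$. It shrinks to $X^\circ$ as $\varepsilon\to0$, so it is invariant under $\Phi$ by continuity and descent. Orbits in it converge to $X^\circ$.

It follows that every orbit converges, and that the basins of the stationary points are disjoint and open in $\mathcal S_1$. They cover the connected set $\mathcal B_1$, so $\mathcal B_1$ contains at most one stationary point. Global minimizers exist, lie in $\mathcal S_0\subset\mathcal B_1$, and are stationary. This proves (a).

**Error bound.** Put $\gamma(X)=F(X)-F(\hat X)$. We claim that
$$\gamma(X)+|X-\hat X|^2\le p^{32}\mu(X)\qquad(X\in\mathcal S_0).\tag{A.15}$$
If $|Z|>p^{-16}$, then $\mu(X)\ge p^{-30}/2$, while $\gamma(X)\le CD\le p$ and $|X-\hat X|\le1$. So (A.15) holds.

Otherwise, let $v^\circ$ minimize $F(X(h+v))$ over $|v|\le p^{-12}$. This ball contains $\Phi(X)$, and $F(\Phi(X))\le F(Y)+p^2|Z|^2/2$. By (A.14), $|v^\circ|\le Cp^3|Z|<p^{-12}$. So $X(h+v^\circ)$ is a local minimizer in $\mathcal S_0$, and hence equals $\hat X$. Then (A.14) gives $\gamma(X)\le2\mu(X)+Cp^5|Z|^2$, and (A.15) follows.

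Since $\mu\le\gamma$, this proves (b). ∎

### A.4 Proof of Theorem 6.2

Write $\gamma_t=\gamma(X_t)=pg_t$, so that $\gamma_0\le p$. By (A.3), the proximal update in Algorithm 5.1 gives
$$F(X_{t+1})\le\min_{Z\in T(X_t)}\big\{F(X_t+Z)+\tfrac{p^2}2|Z|^2\big\}=F(X_t)-\mu(X_t).\tag{A.16}$$
With (A.15), this proves the first rate.

Now let $t\ge p^{33}$. Then $\gamma_t\le pe^{-p}$, so $X_t=X(\hat h+v)$ with $|v|\le p^{-22}$, where $\hat X=X(\hat h)$. We may assume $v\ne0$. Apply (A.12)–(A.14) at $\hat X$, where $Z=0$. Note that $\|W\|\le Cp^2$.

*Case $\delta\le p^{-7}$.* Test (A.16) with the projection of $\hat X-X_t$ onto $T(X_t)$. The omitted normal part has norm at most $C\sqrt p|v|^2$, so $\gamma_{t+1}\le Cp^2|v|^2$. Also $|\tilde a_Sv|^2\ge20|v|^2/p^2$. Thus (A.13) with $\kappa=p^6$ gives $\gamma_t\ge p^4|v|^2$, and the gap at least halves.

If $\delta=0$, the choice $\kappa=p^{-11}/|v|$ gives $\gamma_t\ge p^{-13}|v|$. Hence $\gamma_{t+1}\le Cp^{28}\gamma_t^2$, which proves the quadratic rate.

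*Case $\delta>p^{-7}$.* Here $\nabla F$ is $2p^9$-Lipschitz. For $|u|_H\le2|v|_H$, put $Y_u=X_t+\mathrm dX(\hat h+v)u$. Put $\varrho=2p^{3/2}|v|$, so that $|u|\le\varrho$.

Let $X'$ be either $X(\hat h+v+u)$ or $\mathcal P_r(Y_u)$. In both cases $|X'-Y_u|\le C\sqrt p\varrho^2$, and $X'=X(\hat h+v+u')$ with $|u'-u|\le C\sqrt p\varrho^2$. The function $v'\mapsto\langle\nabla F(\hat X),X(\hat h+v')\rangle$ has gradient $0$ and Hessian $W$ at the origin, and its third derivative is $O(p^3)$. Therefore
$$F(X')-F(Y_u)=\tfrac12u^\top Wu+O(p^{10}\varrho^3),$$
and so
$$|F(X')-F(Y_u)|\le\tfrac1{40}|u|_H^2+\tfrac1{200}|v|_H^2.$$

This gives $F(Y_{-v})-F(\hat X)\le0.03|v|_H^2$. On the ellipsoid $|v+u|_H=|v|_H$, it combines with (A.14) to give $F(Y_u)-F(\hat X)\ge0.295|v|_H^2$. By convexity, every minimizer of $u\mapsto F(Y_u)$ lies inside this ellipsoid. The update with $\beta=0$ therefore gives
$$\gamma_{t+1}\le(0.03+0.105)|v|_H^2\le\gamma_t/2,$$
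because $\gamma_t\ge0.4|v|_H^2$.

*Algorithm 5.2.* Let $G$ be the projection of $\nabla F(X_t)$ onto $T(X_t)$. For $t\ge1$, the gradient with respect to the factor just updated vanishes. So $G$ is a feasible direction for the next update. Along $G$ the derivative of $F$ is $(2p/\delta)$-Lipschitz, so $F$ decreases by at least $\delta|G|^2/(4p)$. Convexity gives $\mu(X_t)\le|G|^2/(2p^2)$, and (A.15) completes the proof. ∎

### A.5 Proof of Theorem 6.3

For $K\in\{D,D-1\}$, we count the nondegenerate solutions $(X,w_S)$ of
$$z_S=0,\qquad G_T=0,$$
with $X\in\mathcal B$, $|S|=K$ and $|w_i|<1/2$ on $S$. Here $w_i=\operatorname{sign}(z_i)/2$ off $S$, $G=\sum_iw_iA_i$, and $G_T$ is the projection of $G$ onto $T(X)$. These solutions are stationary points.

For $K=D$ we also require $\|z\|_1\le Cp$. For $K=D-1$, let $v$ be a unit vector spanning $\ker a_S$, and let $\mathrm{II}=\mathrm d^2N_X(0)[v,v]$. We require $\langle G,\mathrm{II}\rangle>0$. Along the curve $z_S=0$, the second derivative of $F$ is $-\langle G,\mathrm{II}\rangle$. So these points are not local minimizers.

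The Kac–Rice formula expresses the expected number of zeros as the integral of the density at zero times the conditional mean of the weighted absolute Jacobian (Azaïs & Wschebor, 2009, Chapter 6). Apply it to each pattern. With $\varrho^2=1+|\Delta|^2$, the two counts have intensities
$$I_K(X)=\binom pK(2\pi\varrho^2)^{-K/2}\int dw_S\ \mathbb E_{z_{S^c}}\Big[\mathrm p_{G_T\mid z}(0)\ \mathbb E\big[\det(a_Sa_S^\top)\,\Xi_K\mid z,\,G_T=0\big]\Big].$$
Here $z_S=0$, $\Xi_D=\mathbf 1\{\|z\|_1\le Cp\}$ and $\Xi_{D-1}=\langle G,\mathrm{II}\rangle_+$.

With probability at least $1/2$, the first count includes $\hat X$. Indeed, (A.12) gives $\operatorname{rank}a_S=D$, and almost surely no point of $\mathcal B$ has $D+1$ zero residuals. So $\int_{\mathcal B}I_D\ge1/2$, and it suffices to prove $I_{D-1}\ge c\eta I_D$.

Given $z$, the $A_i$ are independent Gaussians with means $-z_i\Delta/\varrho^2$ and covariance $I-\Delta\otimes\Delta/\varrho^2$. Hence $G_T$ has mean $-\|z\|_1x/(2\varrho^2)$ and covariance $|w|^2(I-xx^\top/\varrho^2)$. Take a configuration counted in $I_D$. Remove one index from $S$, and give it a residual in $[-1,1]$. This changes $|w|^2\asymp p$ and $\|z\|_1\le Cp$ by at most $1$. So $\mathrm p_{G_T\mid z}(0)$ changes by a bounded factor.

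Condition also on $G_T=0$, and use a basis whose first vector is along $x$. The columns of $a_S$ are then independent Gaussians. All but the first are centered, with covariance $I-w_Sw_S^\top/|w|^2$, whose determinant is at least $1/2$. The first has this covariance times a factor in $[1/2,1]$, and a mean of norm at most $C\sqrt D$.

For $K=D$ it follows that $\mathbb E\det(a_S)^2\le CD!$. For $K=D-1$, let $v^\perp$ be the component of $v$ orthogonal to $x$. Then $\det(a_Sa_S^\top)|v^\perp|^2$ is the sum of the $D-1$ squared maximal minors that contain the first column. Its mean is at least $cD!$.

The law of $a_S$ is invariant under rotations fixing $x$, and $|\mathrm{II}|=2|v_{21}||v_{12}|/\sigma_1(X)$. Each of these two blocks meets $x^\perp$ in dimension at least $n-2$. Averaging over the rotations gives
$$\mathbb E\big[\det(a_Sa_S^\top)|\mathrm{II}|\big]\ge cD!/\sigma_r.$$

Finally, given $a$ and $z$ with $G_T=0$, the normal part of $G$ is Gaussian with covariance at least $cpI$. Its mean has norm at most $Cp|\Delta_\perp|\le C\eta\sqrt p$. So the conditional mean of $\langle G,\mathrm{II}\rangle_+$ is at least $c\sqrt p\,|\mathrm{II}|$. Since $\binom p{D-1}\ge\frac Dp\binom pD$,
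$$I_{D-1}\ge c\,\frac Dp\,\frac{\sqrt p}{\sigma_r}\,I_D=c\eta I_D.\qquad∎$$
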